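\documentclass[11pt,oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm,mathtools,algorithm,algpseudocode,hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclareMathOperator{\vspan}{span}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\numberwithin{equation}{section}

\title[Regularized Lanczos with stable basis compression]{A regularized Lanczos method with stable, function-independent basis compression}
\author{Claude}
\date{Autonomous unpublished manuscript}

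\begin{document}

\begin{abstract}
We modify the Lanczos method for Hermitian matrix functions so that its whole basis can be recovered stably from a few of its columns. The modification attaches to each Lanczos vector a small auxiliary matrix, weighted by a parameter $\delta$, and it costs no matrix-vector products. After $m$ iterations, an even number $s$ of stored vectors suffices to rebuild any linear combination of the basis with $\lceil m/s\rceil-1$ further products. The function is therefore arbitrary and may be chosen after the iteration. For normalized data and sufficiently small local errors $\eps$, the recovery error is $O(m^2\eps/(\omega\delta)^2)$. Here $\omega$ measures how well the starting vector sees the spectrum, and a small random perturbation of that vector bounds $1/\omega$ polynomially with high probability. The method needs $O(m^2)$ additional scalars, and its tridiagonal matrix is the one that exact Lanczos produces for a matrix whose eigenvalues lie within $O(m\delta)$ of the original ones. The number of further products is optimal among Krylov methods whose stored vectors do not depend on the function. Moreover, some modification is unavoidable: recovering the orthonormal Lanczos basis with fewer than $m/2$ products and polynomial error amplification can require $\Omega(m)$ stored vectors.
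\end{abstract}

\maketitle

\section{Introduction}

Many large-scale computations require the vector $f(A)\vec b$, where $A\in\C^{n\times n}$ is Hermitian and accessible only through matrix-vector products. We scale the data so that $\norm A\le1$ and $\norm{\vec b}=1$. With $m$ products, the Lanczos algorithm builds a basis $\mat Q_m=[\vec q_1\ \dots\ \vec q_m]$ of a Krylov subspace and a tridiagonal matrix $\mat T_m$, which give the approximation
\[
f(A)\vec b\approx\mat Q_m\vec t,\qquad \vec t=f(\mat T_m)\vec e_1 .
\]
The recurrence involves three vectors at a time. However, $\vec t$ is known only at the end, so a direct implementation keeps all $m$ columns. We recall the main remedies and refer to \cite{survey} for a recent survey.

The two-pass method \cite{borici} generates the basis a second time. It applies to every $f$, at twice the number of products. Pairs of consecutive vectors can be saved so that segments of the second pass run in parallel \cite[Section~6.3]{handbook}, but this leaves the total number of products essentially unchanged.

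Restarted methods \cite{fgs} bound the size of the basis and may converge more slowly. Interpolation at prescribed nodes needs only a few vectors, but it takes an approximation region as input instead of adapting to the spectrum; see \cite{zhangxue} for a recent treatment.

Multishift CG \cite{eshof} and Lanczos-OR \cite{lanczosor} avoid the second pass by working with a rational approximant of $f$. Casulli and Simunec \cite{cs} use the poles of such an approximant to compress the Lanczos basis as it is generated, and their technique has been extended to Lyapunov equations \cite{chk} and eigenvalue problems \cite{cks}. In these methods the poles are fixed in advance and the storage is proportional to their number. For an oscillatory function such as $e^{i\tau x}$, this number is of the same order as $m$.

In this work we look for a compression that does not depend on $f$ and that survives rounding errors. In exact arithmetic there is an elementary one. Every Lanczos vector is obtained from a nearby saved pair by polynomials of low degree, and all these polynomials can be applied in a single sweep, in the spirit of Paterson and Stockmeyer \cite{ps} and Clenshaw \cite{clenshaw}. We claim no novelty for this observation. The difficulty is that the polynomials can be exponentially large on the spectrum of $A$. We show that this cannot be cured by storing other vectors or using other polynomials: in general, the orthonormal Lanczos basis has no stable compression of this kind (Proposition~\ref{prop:impossible}).

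Our main result is that a small change in the Lanczos process removes the obstruction. We attach to $\vec q_j$ the coefficients of the polynomials that describe its sensitivity to earlier errors, multiplied by a parameter $\delta$, and we orthonormalize the resulting pairs locally. For every even $s$, we prove that $s$ columns of the new basis suffice to compute, for any $\vec t$ and with $\lceil m/s\rceil-1$ further products, a vector $\vec y$ with
\begin{equation}\label{eq:intro}
\norm{\vec y-\mat Q_m\vec t}\le\frac{64\,m^2\,\eps}{(\omega\delta)^2}\,\norm{\vec t}_1
\end{equation}
(Theorem~\ref{thm:recovery}). Here $\eps$ bounds the errors committed in one step, which may otherwise be arbitrary, and
\begin{equation}\label{eq:omega}
\omega:=\min\big\{\norm{p(A)\vec b}\;:\;\deg p\le m,\ \norm{p(A)}=1\big\}\le1 .
\end{equation}
The hypotheses are $\omega>0$, $12m^{3/2}\eps\le\omega\delta$ and $7(m+1)\delta\le1$. Nothing is assumed about the distribution of the eigenvalues, and a lower bound on $\omega$ can be enforced by a random perturbation of $\vec b$. Thus the factor $2$ of the two-pass method becomes $1+1/s$, for every function and with logarithmically many digits. The number of products in the recovery cannot be reduced (Proposition~\ref{prop:count}).

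The regularization has two costs. It needs $O(m^2)$ scalars and $O(m^3)$ scalar operations. It also influences convergence in the way that rounding errors of size $\delta$ would: $\mat T_m$ is the exact Lanczos matrix of a larger problem, with eigenvalues within $7(m+1)\delta$ of those of $A$ (Theorem~\ref{thm:backward}). This is the type of guarantee that Greenbaum \cite{greenbaum} established for the standard algorithm in finite precision.

The existing theory \cite{greenbaum,dgk,mms} explains why Lanczos approximations are accurate even though the computed vectors may be far from the polynomials in $A$ that they nominally represent. Forward stability is known for regular spectral distributions \cite{chentrogdon}. In our process the computed vectors stay close to the polynomials defined by the computed coefficients, whatever the spectrum (Theorem~\ref{thm:forward}). The auxiliary recurrence resembles the one with which Simon \cite{simon} monitors the loss of orthogonality, but here it feeds back into the coefficients and no reorthogonalization takes place. A related idea is the stabilization of GMRES polynomials by repeated roots \cite{loemorgan}.

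Section~\ref{sec:background} collects the facts on three-term recurrences that we need. The method is described in Section~\ref{sec:algorithm} and analyzed in Section~\ref{sec:analysis}. Section~\ref{sec:examples} specializes the bounds to two classes of functions, and Section~\ref{sec:conclusions} lists what remains open.

\subsection{Notation}
Vectors are written in bold, $\vec e_j$ is the $j$-th unit vector, and $\Pi_m$ is the space of polynomials of degree at most $m$. Norms without subscript are Euclidean or spectral, and $\norm f_{\mathcal S}$ is the supremum norm on $\mathcal S$. The spectrum of $A$ is $\Lambda(A)$, with extreme points $\lambda_{\min}$ and $\lambda_{\max}$. For pairs made of a vector and a real matrix we use the real inner product
\[
\ip{(\vec q,R)}{(\vec q',R')}=\operatorname{Re}(\vec q^H\vec q')+\operatorname{trace}(R^TR')
\]
and the associated norm.

\section{Background}\label{sec:background}

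\subsection{Three-term recurrences}
Let $\mat T_m$ be symmetric tridiagonal, with real diagonal entries $\alpha_1,\dots,\alpha_m$ and positive off-diagonal entries $\beta_1,\dots,\beta_{m-1}$. Let $\beta_m>0$ and set $\beta_0:=1$. The recurrence
\begin{equation}\label{eq:hom}
\beta_j u_{j+1}+\beta_{j-1}u_{j-1}=(x-\alpha_j)u_j,\qquad j=1,\dots,m,
\end{equation}
has polynomial solutions $p_j$ and $\widetilde p_j$ with $(p_0,p_1)=(0,1)$ and $(\widetilde p_0,\widetilde p_1)=(1,0)$. The \emph{Lanczos polynomial} $p_j$ has degree $j-1$, and the zeros of $p_{m+1}$ are the eigenvalues of $\mat T_m$. Since $p_j(\mat T_m)\vec e_1=\vec e_j$ for $1\le j\le m$, we have
\begin{equation}\label{eq:expand}
g=\sum_{j=1}^m\big(g(\mat T_m)\vec e_1\big)_j\,p_j\qquad\text{for all }g\in\Pi_{m-1}.
\end{equation}
The \emph{associated polynomials} are
\[
G_{j,k}:=p_j\widetilde p_k-p_k\widetilde p_j,\qquad 0\le j,k\le m+1 .
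\]
They satisfy \eqref{eq:hom} in each index, and $G_{j,k}=-G_{k,j}$, $G_{j,0}=p_j$. The Wronskian $\beta_kG_{k+1,k}$ does not depend on $k$, so it equals $1$. Hence $G_{j,k}$ has degree $|j-k|-1$ for $j\ne k$. The next lemma is the usual variation of constants formula; see \cite{ms} for the role of associated polynomials in rounding error analysis.

\begin{lemma}\label{lem:duhamel}
Suppose that the consecutive vectors $\vec x_i$ of a sequence satisfy
\[
\beta_i\vec x_{i+1}+\beta_{i-1}\vec x_{i-1}=(A-\alpha_iI)\vec x_i+\vec g_i
\]
at all interior indices. Then, for any indices $j$, $k$, $k+1$ of the sequence,
\[
\vec x_j=\beta_k\big(G_{j,k}(A)\vec x_{k+1}-G_{j,k+1}(A)\vec x_k\big)
+\sum_{k<i<j}G_{j,i}(A)\vec g_i+\sum_{j<i\le k}G_{i,j}(A)\vec g_i .
\]
\end{lemma}
\begin{proof}
The first term solves the homogeneous recurrence and equals $\vec x_j$ for $j=k,k+1$. For $i>k$, the contribution of $\vec g_i$ vanishes for $j\le i$, equals $\vec g_i/\beta_i$ for $j=i+1$, and solves the homogeneous recurrence from there on. It is therefore $G_{j,i}(A)\vec g_i$. The case $i\le k$ is symmetric.
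\end{proof}

\subsection{Checkpoints}\label{subsec:checkpoints}
Fix an even number $s\ge2$ and let $D:=\lceil m/s\rceil$. We divide $\{1,\dots,m\}$ into consecutive blocks of length $2D$, of which the last may be shorter. There are at most $s/2$ blocks. For $j$ in the $i$-th block we set $k(j):=\min\{(2i-1)D,\,m\}$, so that
\begin{equation}\label{eq:near}
|j-k(j)|\le D,\qquad|j-k(j)-1|\le D .
\end{equation}
The \emph{checkpoints} are the vectors $\vec q_{k(j)}$ and $\vec q_{k(j)+1}$, of which there are at most $s$.

If $\vec q_j=p_j(A)\vec b$ exactly, Lemma~\ref{lem:duhamel} gives
\begin{equation}\label{eq:exact}
\vec q_j=\beta_k\big(G_{j,k}(A)\vec q_{k+1}-G_{j,k+1}(A)\vec q_k\big),\qquad k=k(j),
\end{equation}
with polynomials of degree less than $D$. Expanding them by \eqref{eq:expand}, we can write $\mat Q_m\vec t=\sum_{l=1}^Dp_l(A)\vec v_l$, where each $\vec v_l$ is a linear combination of checkpoints. Clenshaw's recurrence evaluates this sum with $D-1$ products. To make the procedure stable, we need to bound both the matrices $G_{j,k}(A)$ and the expansion coefficients.

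\section{Algorithm description}\label{sec:algorithm}

The method has two phases. The first generates $\mat T_m$ and the checkpoints, and does not involve $f$. The second forms $\mat Q_m\vec t$ and can be repeated for any number of vectors $\vec t$. All operations are real when the data are real.

\subsection{Regularized iteration}
To each $\vec q_j$ we attach a matrix $R_j\in\R^{m\times m}$. Starting from $\vec q_0=\vec0$, $\vec q_1=\vec b$ and $R_0=R_1=0$, we set
\begin{equation}\label{eq:ideal}
\begin{aligned}
\beta_j\vec q_{j+1}&=(A-\alpha_jI)\vec q_j-\beta_{j-1}\vec q_{j-1},\\
\beta_jR_{j+1}&=(\mat T_m-\alpha_jI)R_j-\beta_{j-1}R_{j-1}+\delta\,\vec e_1\vec e_j^T .
\end{aligned}
\end{equation}
The coefficients $\alpha_j$ and $\beta_j$ are chosen so that the pair $\vec z_{j+1}:=(\vec q_{j+1},R_{j+1})$ has unit norm and is orthogonal to $\vec z_j$.

The second recurrence contains the matrix $\mat T_m$ that is being constructed, but the definition is not circular. By induction,
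\begin{equation}\label{eq:support}
(R_j)_{lk}=0\quad\text{unless}\quad l+k\le j .
\end{equation}
Hence $\mat T_mR_j$ involves only the first $j-1$ columns of $\mat T_m$, which are known at step $j$. There is no breakdown, because the $(1,j)$ entry of $\beta_jR_{j+1}$ is $\delta$. The iteration is stated in Algorithm~\ref{alg:first}. For $\delta=0$ it is the standard Lanczos algorithm.

\begin{algorithm}
\caption{Regularized Lanczos}\label{alg:first}
\begin{algorithmic}[1]
\Require $A$, $\vec b$, $m$, an even $s\ge2$, $\delta>0$
\Ensure $\mat T_m$, $\beta_m$, the checkpoints, and the vectors $\vec c_{j,k}$ used in \eqref{eq:inputs}
\State $\vec q_0\gets\vec0$, $\vec q_1\gets\vec b$, $R_0\gets0$, $R_1\gets0$, $\beta_0\gets1$
\For{$j=1,\dots,m$}
\State $\vec w\gets A\vec q_j-\beta_{j-1}\vec q_{j-1}$, \quad $W\gets\mat T_mR_j-\beta_{j-1}R_{j-1}+\delta\vec e_1\vec e_j^T$
\State $\alpha_j\gets\ip{(\vec q_j,R_j)}{(\vec w,W)}$
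\State $(\vec w,W)\gets(\vec w,W)-\alpha_j(\vec q_j,R_j)$
\State $\beta_j\gets\norm{(\vec w,W)}$, \quad $(\vec q_{j+1},R_{j+1})\gets(\vec w,W)/\beta_j$
\State Discard $\vec q_{j-1}$ unless it is a checkpoint
\EndFor
\end{algorithmic}
\end{algorithm}

The purpose of $R_j$ is explained by Lemma~\ref{lem:duhamel}. In exact arithmetic, its $k$-th column is $\delta\,G_{j,k}(\mat T_m)\vec e_1$ for $k<j$. By \eqref{eq:expand}, this is $\delta$ times the coefficient vector of $G_{j,k}$ in the basis $p_1,\dots,p_m$. Normalizing $\vec z_j$ thus forces these coefficient vectors to have norm at most $1/\delta$.

\subsection{Recovery}
For $1\le k<j\le m+1$ let
\[
\vec c_{j,k}:=\delta^{-1}R_j\vec e_k,\qquad\vec c_{k,j}:=-\vec c_{j,k},
\]
and let $\vec c_{j,j}:=\vec0$ for all $j$. By \eqref{eq:support}, only the first $|j-k|$ entries of $\vec c_{j,k}$ can be nonzero. Given $\vec t\in\C^m$, we follow \eqref{eq:exact} and define, with $k=k(j)$,
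\begin{equation}\label{eq:inputs}
\vec v_l:=\sum_{j=1}^mt_j\beta_k\big((\vec c_{j,k})_l\,\vec q_{k+1}-(\vec c_{j,k+1})_l\,\vec q_k\big),\qquad l=1,\dots,D .
\end{equation}
Algorithm~\ref{alg:second} evaluates $\sum_lp_l(A)\vec v_l$. Its first step needs no product, since $\vec w_D=\vec0$.

\begin{algorithm}
\caption{Recovery of $\mat Q_m\vec t$}\label{alg:second}
\begin{algorithmic}[1]
\Require $A$, the output of Algorithm~\ref{alg:first}, $\vec t\in\C^m$
\Ensure $\vec y\approx\mat Q_m\vec t$
\State $\vec w_D\gets\vec0$, $\vec w_{D+1}\gets\vec0$
\For{$l=D,\dots,1$}
\State Compute the scalar coefficient of each checkpoint in \eqref{eq:inputs}
\State $\vec w_{l-1}\gets\big((A-\alpha_lI)\vec w_l-\beta_l\vec w_{l+1}+\vec v_l\big)/\beta_{l-1}$
\EndFor
\State $\vec y\gets\vec w_0$
\end{algorithmic}
\end{algorithm}

\section{Analysis and comparison with existing algorithms}\label{sec:analysis}

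\subsection{Error model}
From now on $\alpha_j$ and $\beta_j$ are the computed coefficients, and $p_j$ and $G_{j,k}$ are the exact polynomials that they define. As in \cite{paige10}, $\vec z_j=(\vec q_j,R_j)$ denotes the computed pair rescaled to have norm exactly one.

\begin{assumption}\label{ass}
The matrix $A$ is Hermitian, $\norm A\le1$ and $\norm{\vec b}=1$. The numbers $\delta>0$ and $\eps\ge0$, and the number $\omega$ in \eqref{eq:omega}, satisfy
\begin{equation}\label{eq:small}
\omega>0,\qquad 12\,m^{3/2}\eps\le\omega\delta,\qquad\eta:=7(m+1)\delta\le1 .
\end{equation}
In Algorithm~\ref{alg:first} we have $\vec z_0=\vec0$, $\vec z_1=(\vec b,0)$, and \eqref{eq:support} holds. For $j=1,\dots,m$ we have $\alpha_j\in\R$, $\beta_j>0$ and
\begin{gather}
\beta_j\vec q_{j+1}=(A-\alpha_jI)\vec q_j-\beta_{j-1}\vec q_{j-1}+\vec f_j,\label{eq:q}\\
\beta_jR_{j+1}=(\mat T_m-\alpha_jI)R_j-\beta_{j-1}R_{j-1}+\delta\vec e_1\vec e_j^T+E_j,\label{eq:R}\\
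\norm{\vec z_{j+1}}=1,\qquad\beta_j|\ip{\vec z_j}{\vec z_{j+1}}|\le\eps,\qquad\norm{(\vec f_j,E_j)}\le\eps .\label{eq:local}
\end{gather}
In Algorithm~\ref{alg:second}, for $l=1,\dots,D$,
\begin{equation}\label{eq:w}
\begin{gathered}
\beta_{l-1}\vec w_{l-1}=(A-\alpha_lI)\vec w_l-\beta_l\vec w_{l+1}+\vec v_l+\vec g_l,\\
\norm{\vec g_l}\le\eps\big(\norm{\vec w_l}+\norm{\vec w_{l+1}}+\sigma_l\big),
\end{gathered}
\end{equation}
where $\sigma_l:=\sum_j|t_j|\beta_k\big(|(\vec c_{j,k})_l|+|(\vec c_{j,k+1})_l|\big)$ with $k=k(j)$.
\end{assumption}

These are the usual local relations of rounding error analysis \cite{paige76}. Suppose that the unit roundoff is $u$, that there is no underflow or overflow, and that $A\vec x$ is computed with error at most $\eps_A\norm{\vec x}$. Then they hold with $\eps=O(\eps_A+(n+m^2)u)$, as long as the coefficients computed so far are at most $2$ in modulus. Theorem~\ref{thm:backward}, applied to the preceding steps, supplies this bound inductively. The small matrices are thus computed in the same precision as the long vectors, and the products with $A$ need not be reproducible.

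\subsection{Theoretical results}
We first show that the regularization controls the propagation of errors. Let
\[
\widehat G_{j,k}:=\sum_{l=1}^m(\vec c_{j,k})_l\,p_l,\qquad\Gamma:=\frac{2\sqrt m}{\omega\delta}.
\]

\begin{theorem}\label{thm:forward}
Under Assumption~\ref{ass}, for $1\le j\le m+1$ we have
\begin{gather}
\max_{\lambda\in\Lambda(A)}\Big(\sum_{k=1}^{j-1}G_{j,k}(\lambda)^2\Big)^{1/2}\le\Gamma,
\qquad\norm{p_j(A)}\le\frac3{2\omega},\label{eq:bounded}\\
\norm{\vec q_j-p_j(A)\vec b}\le\frac{2m\eps}{\omega\delta}\le\frac16,\label{eq:faithful}\\
\norm{\widehat G_{j,k}(A)-G_{j,k}(A)}\le\frac{3m^{3/2}\eps}{(\omega\delta)^2},\qquad 1\le k<j.\label{eq:coeff}
\end{gather}
\end{theorem}
\begin{proof}
We use induction on $j$. The case $j=1$ is immediate, since $p_1=1$ and $\omega\le1$. Assume the statement for all indices less than $j$, fix $\lambda\in\Lambda(A)$, and consider the row vector $P=[p_1(\lambda)\ \dots\ p_m(\lambda)]$. Its first $j-1$ entries have Euclidean norm at most $\pi_0:=3\sqrt m/(2\omega)$.

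By \eqref{eq:hom}, the rows $P\mat T_m$ and $\lambda P$ agree except in their last entry. For $i\le m$ the last row of $R_i$ is zero, so $P\mat T_mR_i=\lambda PR_i$. Multiplying \eqref{eq:R} by $P$, we see that the rows $PR_i$ satisfy the scalar recurrence at $x=\lambda$, with inhomogeneous terms $\delta\vec e_i^T+PE_i$ and zero initial values. Lemma~\ref{lem:duhamel} with $k=0$ gives
\begin{equation}\label{eq:key}
PR_j=\delta\sum_{i=1}^{j-1}G_{j,i}(\lambda)\vec e_i^T+\sum_{i=1}^{j-1}G_{j,i}(\lambda)PE_i .
\end{equation}
By \eqref{eq:support} and \eqref{eq:R}, the matrices $R_j$ and $E_1,\dots,E_{j-1}$ vanish below row $j-1$. Only the first $j-1$ entries of $P$ therefore occur in \eqref{eq:key}.

Let $\gamma^2=\sum_{i=1}^{j-1}G_{j,i}(\lambda)^2$. The left-hand side of \eqref{eq:key} has norm at most $\pi_0$, and the first term on the right has norm $\delta\gamma$. The last sum has norm at most $\pi_0\sqrt m\,\eps\gamma$, which is at most $\delta\gamma/8$ by \eqref{eq:small}. Hence $\gamma\le8\pi_0/(7\delta)\le\Gamma$. The $k$-th entry of \eqref{eq:key} now shows that
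\[
|\widehat G_{j,k}(\lambda)-G_{j,k}(\lambda)|\le\delta^{-1}\pi_0\sqrt m\,\eps\,\Gamma=\frac{3m^{3/2}\eps}{(\omega\delta)^2},
\]
which is \eqref{eq:coeff}.

Next, Lemma~\ref{lem:duhamel} applied to \eqref{eq:q} gives $\vec q_j-p_j(A)\vec b=\sum_{i=1}^{j-1}G_{j,i}(A)\vec f_i$. The block row $[G_{j,1}(A)\ \dots\ G_{j,j-1}(A)]$ has norm at most $\Gamma$, so this sum has norm at most $\Gamma\sqrt m\,\eps$. This proves \eqref{eq:faithful}. Finally, $\norm{\vec q_j}\le1$ implies $\norm{p_j(A)\vec b}\le7/6$. Since $\deg p_j\le m$, the definition of $\omega$ yields $\norm{p_j(A)}\le7/(6\omega)$, and the induction is complete.
\end{proof}

We now turn to the quality of $\mat T_m$. Algorithm~\ref{alg:first} is a perturbed Lanczos run for the direct sum of $A$ and copies of $\mat T_m$. Greenbaum's theorem would only relate $\mat T_m$ to the spectrum of this direct sum, which contains that of $\mat T_m$ itself. We use instead the augmented matrix of Paige \cite{paige09,paige10}, which rests on an observation of Sheffield, and we iterate it until all copies of $\mat T_m$ have disappeared. If $A$ or $\vec b$ is complex, in the next theorem we identify $\C^n$ with $\R^{2n}$. Then $A$ is real symmetric and has the same set of eigenvalues.

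\begin{theorem}\label{thm:backward}
Under Assumption~\ref{ass}, there are an integer $N$ and a real symmetric matrix $\widetilde A$ with
\[
\norm{\widetilde A-I_N\otimes A}\le\eta=7(m+1)\delta,
\]
such that $m$ steps of the standard Lanczos algorithm in exact arithmetic, applied to $\widetilde A$ and $\widetilde{\vec b}=\vec e_1\otimes\vec b$, produce $\mat T_m$ and $\beta_m$. The resulting orthonormal basis $X$, with $m+1$ columns, satisfies
\[
\mat Q_{m+1}=(\vec a^T\otimes I)X\qquad\text{for some }\vec a\in\R^N\text{ with }\norm{\vec a}=\sqrt{m+1}.
\]
In particular, $|\alpha_j|\le2$, $\beta_j\le2$ and $\Lambda(\mat T_m)\subset[\lambda_{\min}-\eta,\lambda_{\max}+\eta]$.
\end{theorem}
\begin{proof}
Let $T$ be the symmetric tridiagonal matrix of order $m+1$ that extends $\mat T_m$ with off-diagonal entry $\beta_m$ and last diagonal entry $0$. Let $J$ consist of the first $m$ columns of $I_{m+1}$. We regard pairs as column vectors, and define the symmetric operator $\mathcal A(\vec q,R)=(A\vec q,\mat T_mR)$. Let $Z=[\vec z_1\ \dots\ \vec z_{m+1}]$ and $Z_m=ZJ$. Then \eqref{eq:q} and \eqref{eq:R} read
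\begin{equation}\label{eq:matrix}
\mathcal AZ_m=ZTJ-\delta V-H,
\end{equation}
where $V$ has the orthonormal columns $(\vec0,\vec e_1\vec e_j^T)$ and $H$ has the columns $\vec h_j=(\vec f_j,E_j)$. By \eqref{eq:support}, the matrix $V^TZ_m$ is strictly upper triangular. Of the conditions on $\eps$ in \eqref{eq:small} we use only the consequence $m\eps\le\delta/12$.

\emph{Step 1: an isometry.} Write $Z^TZ=I+U+U^T$ with $U$ strictly upper triangular, and let $L=(I+U)^{-1}$ and $S=I-L=UL$. Then
\begin{equation}\label{eq:paige}
S^TS+(ZL)^T(ZL)=L^T(I+U)^T(I+U)L=I .
\end{equation}
Let $L_m$ be the leading $m\times m$ block of $L$, so that $LJ=JL_m$. From \eqref{eq:paige} we get $\norm{L_m}\le2$ and $\norm{Z_mL_m}\le1$.

\emph{Step 2: the isometry almost intertwines.} The matrix $TU-UT$ is upper triangular, so $(TU-UT)J=JC$ with $C$ upper triangular of order $m$. Its diagonal entries are
\[
C_{jj}=\beta_{j-1}\ip{\vec z_{j-1}}{\vec z_j}-\beta_j\ip{\vec z_j}{\vec z_{j+1}} .
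\]
The matrix $TU^T-U^TT$ is lower triangular. Thus, for $i<j\le m$, the symmetry of $\mathcal A$ and \eqref{eq:matrix} give
\[
C_{ij}=(TZ^TZ-Z^TZT)_{ij}=\delta(V^TZ_m)_{ij}+\ip{\vec h_i}{\vec z_j}-\ip{\vec z_i}{\vec h_j}.
\]
By \eqref{eq:local}, every entry of $C-\delta V^TZ_m$ has modulus at most $2\eps$. Therefore
\[
\norm{CL_m}\le\delta\norm{Z_mL_m}+2m\eps\norm{L_m}\le\delta+4m\eps\le\tfrac43\delta .
\]
From $TL-LT=L(UT-TU)L$ we obtain $(TL-LT)J=-JL_mCL_m$. Together with \eqref{eq:matrix}, this yields
\begin{equation}\label{eq:defects}
\begin{aligned}
(TS-ST)J&=JL_mCL_m,\\
(\mathcal AZL-ZLT)J&=-Z_mL_mCL_m-(\delta V+H)L_m .
\end{aligned}
\end{equation}
The right-hand sides have norms at most $\frac83\delta$ and $\frac43\delta+2(\delta+\sqrt m\,\eps)\le\frac72\delta$, respectively.

We split the isometry in \eqref{eq:paige} into the blocks
\[
Y_0=\mat Q_{m+1}L,\qquad N_0=S,\qquad N_k=J\,[R_1\vec e_k\ \dots\ R_{m+1}\vec e_k]\,L,\quad k=1,\dots,m .
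\]
By \eqref{eq:support}, all of $N_0,\dots,N_m$ are strictly upper triangular of order $m+1$. Stacking $Y_0,N_0,\dots,N_m$ gives a matrix $X_1$ with orthonormal columns. Let $B_1=A\oplus(I_{m+1}\otimes T)$. The matrices $R_1,\dots,R_m$ have zero last row, so $TJR_j=J\mat T_mR_j$ for $j\le m$. Hence \eqref{eq:defects} shows that
\begin{equation}\label{eq:level}
\norm{(B_1X_1-X_1T)J}\le\big((\tfrac83)^2+(\tfrac72)^2\big)^{1/2}\delta\le\tfrac92\delta .
\end{equation}

\emph{Step 3: removing the copies of $T$.} Define recursively
\[
X_{\ell+1}=\begin{bmatrix}Y_0\\X_\ell N_0\\\vdots\\X_\ell N_m\end{bmatrix}
=\big(I\oplus(I_{m+1}\otimes X_\ell)\big)X_1,\qquad
B_{\ell+1}=A\oplus(I_{m+1}\otimes B_\ell),
\]
and let $F_\ell=(B_\ell X_\ell-X_\ell T)J$. Each $X_\ell$ has orthonormal columns. Write $N_kJ=JN_k'$, where $N_k'$ is the leading block of $N_k$. Then $B_\ell X_\ell N_kJ=X_\ell TN_kJ+F_\ell N_k'$, and so
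\[
F_{\ell+1}=\big(I\oplus(I_{m+1}\otimes X_\ell)\big)F_1+\begin{bmatrix}0\\F_\ell N_0'\\\vdots\\F_\ell N_m'\end{bmatrix}.
\]
The stacked matrices $N_k'$ have norm at most one. Hence $\norm{F_{\ell+1}}\le\norm{F_1}+\norm{F_\ell}$, and \eqref{eq:level} gives $\norm{F_{m+1}}\le\frac92(m+1)\delta$.

The matrix $B_{m+1}$ is a direct sum of copies of $A$ and of $T$. The blocks of $X_{m+1}$ that belong to copies of $T$ are products of $m+1$ strictly upper triangular matrices of order $m+1$, so they vanish. Deleting them leaves a matrix $X$ with orthonormal columns. With $\widehat X=XJ$, it satisfies
\[
(I_N\otimes A)\widehat X=XTJ+F,\qquad\norm F\le\tfrac92(m+1)\delta .
\]
Since $N_k\vec e_1=\vec0$ for all $k$, we have $X\vec e_1=\vec e_1\otimes\vec b$. Among the blocks of $X$ are $Y_0S^\ell$ for $\ell=0,\dots,m$, and their sum is $\mat Q_{m+1}L(I-S)^{-1}=\mat Q_{m+1}$. We let $\vec a$ be the indicator vector of these blocks.

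\emph{Step 4: the perturbation.} The matrix $\widehat X^TF=\widehat X^T(I_N\otimes A)\widehat X-\mat T_m$ is symmetric. Therefore so is
\[
K=F\widehat X^T+\widehat XF^T(I-\widehat X\widehat X^T).
\]
We have $K\widehat X=F$, and expanding $KK^T$ gives $\norm K\le\sqrt2\norm F\le\eta$. The matrix $\widetilde A=I_N\otimes A-K$ satisfies $\widetilde A\widehat X=XTJ$. As $X$ has orthonormal columns and all $\beta_j$ are positive, this is the Lanczos decomposition of $\widetilde A$ with starting vector $X\vec e_1$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:recovery}
Let $s\ge2$ be even and let Assumption~\ref{ass} hold. For every $\vec t\in\C^m$, Algorithm~\ref{alg:second} uses at most $s$ checkpoints and $\lceil m/s\rceil-1$ products with $A$. With $p=\sum_{j=1}^mt_jp_j$, its output satisfies
\[
\max\big\{\norm{\vec y-\mat Q_m\vec t},\ \norm{\vec y-p(A)\vec b}\big\}\le\frac{64\,m^2\,\eps}{(\omega\delta)^2}\,\norm{\vec t}_1 .
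\]
\end{theorem}
\begin{proof}
The counts follow from Section~\ref{sec:algorithm}. Let $\chi=m^2\eps/(\omega\delta)^2$, and note that $\omega\delta\le1/14$ and $D\le m$. By \eqref{eq:near} and \eqref{eq:inputs},
\[
\vec y_*:=\sum_{l=1}^Dp_l(A)\vec v_l=\sum_{j=1}^mt_j\beta_k\big(\widehat G_{j,k}(A)\vec q_{k+1}-\widehat G_{j,k+1}(A)\vec q_k\big),\qquad k=k(j).
\]
By Lemma~\ref{lem:duhamel}, \eqref{eq:q} and \eqref{eq:bounded}, the two sides of \eqref{eq:exact} differ by at most $D\Gamma\eps\le\chi$. By \eqref{eq:coeff}, antisymmetry and $\beta_k\le2$, replacing $G$ with $\widehat G$ in \eqref{eq:exact} adds at most $12\chi$. Thus
\[
\norm{\vec y_*-\mat Q_m\vec t}\le13\chi\norm{\vec t}_1 .
\]

We apply Lemma~\ref{lem:duhamel} to \eqref{eq:w} with $k=D$ and obtain
\begin{equation}\label{eq:clenshaw}
\vec w_i=\sum_{l=i+1}^DG_{l,i}(A)(\vec v_l+\vec g_l),\qquad0\le i<D .
\end{equation}
Let $\sigma=\sum_l\sigma_l$ and $g=\sum_l\norm{\vec g_l}$. We have $\norm{\vec v_l}\le\sigma_l$. Each vector $\vec c_{j,k}$ in \eqref{eq:inputs} has norm at most $1/\delta$ and at most $D$ nonzero entries, so $\sigma\le4\sqrt D\norm{\vec t}_1/\delta$. For $i\ge1$, \eqref{eq:clenshaw} and \eqref{eq:bounded} give $\norm{\vec w_i}\le\Gamma(\sigma+g)$. Summing the bounds in \eqref{eq:w}, we find
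\[
g\le2D\Gamma\eps(\sigma+g)+\eps\sigma .
\]
By \eqref{eq:small} we have $2D\Gamma\eps\le1/3$, and hence $g\le\frac32(2D\Gamma+1)\eps\sigma\le4D\Gamma\eps\sigma$. Since $G_{l,0}=p_l$, the case $i=0$ of \eqref{eq:clenshaw} yields
\[
\norm{\vec y-\vec y_*}\le\frac{3g}{2\omega}\le\frac{48D^{3/2}\sqrt m\,\eps}{(\omega\delta)^2}\norm{\vec t}_1\le48\chi\norm{\vec t}_1 .
\]
Finally, \eqref{eq:faithful} gives $\norm{\mat Q_m\vec t-p(A)\vec b}\le\chi\norm{\vec t}_1$. The three estimates add up to $62\chi\norm{\vec t}_1$.
\end{proof}

To approximate $f(A)\vec b$ we take $\vec t=f(\mat T_m)\vec e_1$. We treat this vector as exact; an error in it changes $\mat Q_m\vec t$ by at most $\sqrt m$ times its norm.

\begin{corollary}\label{cor:f}
Let Assumption~\ref{ass} hold and let $f$ be continuous on $\mathcal I=[\lambda_{\min}-\eta,\lambda_{\max}+\eta]$. Let $\vec t=f(\mat T_m)\vec e_1$ and $\Delta:=64m^{5/2}\eps\norm f_{\mathcal I}/(\omega\delta)^2$. Then
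\begin{equation}\label{eq:best}
\norm{\vec y-f(A)\vec b}\le3\sqrt m\min_{g\in\Pi_{m-1}}\norm{f-g}_{\mathcal I}+\Delta .
\end{equation}
If $f$ is real, and $\widetilde{\vec y}$ is the exact $m$-step Lanczos approximation of $f(\widetilde A)\widetilde{\vec b}$ for the problem in Theorem~\ref{thm:backward}, then also
\begin{equation}\label{eq:adaptive}
\norm{\vec y-f(A)\vec b}\le\sqrt{m+1}\,\Big(\norm{\widetilde{\vec y}-f(\widetilde A)\widetilde{\vec b}}+\norm{f(\widetilde A)-f(I_N\otimes A)}\Big)+\Delta .
\end{equation}
\end{corollary}
\begin{proof}
We have $\norm{\vec t}_1\le\sqrt m\norm f_{\mathcal I}$, so $\vec y$ is within $\Delta$ of both $p(A)\vec b$ and $\mat Q_m\vec t$. For $g\in\Pi_{m-1}$, the coefficient vector of $p-g$ in \eqref{eq:expand} is $(f-g)(\mat T_m)\vec e_1$. Since $\norm{p_j(A)\vec b}\le7/6$, we get $\norm{(p-g)(A)\vec b}\le\frac76\sqrt m\norm{f-g}_{\mathcal I}$, and \eqref{eq:best} follows from the triangle inequality. For \eqref{eq:adaptive}, Theorem~\ref{thm:backward} gives
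\[
\mat Q_m\vec t-f(A)\vec b=(\vec a^T\otimes I)\big(\widetilde{\vec y}-f(I_N\otimes A)\widetilde{\vec b}\big).\qedhere
\]
\end{proof}

It remains to control $\omega$. It is at least the smallest norm of a projection of $\vec b$ onto an eigenspace of $A$, but only $m+1$ eigenspaces matter. Let $n'=n$ for real data and $n'=2n$ otherwise. Let $\vec\zeta$ be a vector whose $n'$ real coordinates are independent centered Gaussians of variance $1/n'$.

\begin{proposition}\label{prop:random}
Let $0<\rho\le1/2$ and $0<\theta<1$, and let $\vec b'$ be the normalization of $\vec b+\rho\sqrt{\theta/2}\,\vec\zeta$. With probability at least $1-\theta$ we have $\norm{\vec b'-\vec b}\le2\rho$, and the quantity \eqref{eq:omega} for $\vec b'$ satisfies
\[
\omega\ge\frac{\rho\,\theta^{3/2}}{6(m+1)^{3/2}\sqrt n}.
\]
For the starting vector $\vec\zeta/\norm{\vec\zeta}$, this bound on $\omega$ holds with $\rho=1$ and the same probability.
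\end{proposition}
\begin{proof}
If $A$ has at most $m+1$ distinct eigenvalues, let $\lambda_i$ be all of them. Otherwise choose $m+1$ eigenvalues $\lambda_i$ that maximize the modulus of the Vandermonde determinant, so that their Lagrange polynomials are bounded by one on $\Lambda(A)$. Let $\vec x_i$ be corresponding unit eigenvectors, real if the data are real. For $p\in\Pi_m$,
\[
\norm{p(A)}\le\sum_i|p(\lambda_i)|\le\frac{\sqrt{m+1}\,\norm{p(A)\vec b'}}{\min_i|\vec x_i^H\vec b'|}.
\]
Let $\nu=\rho\sqrt{\theta/2}$ and $\tau=\nu\theta/(2(m+1)\sqrt{n'})$. The variable $\operatorname{Re}\vec x_i^H(\vec b+\nu\vec\zeta)$ is Gaussian with variance $\nu^2/n'$. It has modulus below $\tau$ with probability at most $\tau\sqrt{n'}/\nu=\theta/(2m+2)$. By Markov's inequality, $\norm{\nu\vec\zeta}>\rho$ has probability at most $\theta/2$. Outside these events, $\norm{\vec b'-\vec b}\le2\rho$ and $|\vec x_i^H\vec b'|\ge2\tau/3$ for all $i$, which gives the bound. The last statement follows in the same way with $\vec b=\vec0$ and $\rho=1$.
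\end{proof}

Given $\rho$, $\theta$ and a width $\eta\le1$, we may therefore run the method on $\vec b'$ with $\delta=\eta/(7m+7)$. With the above lower bound in place of $\omega$, the choice $\eps\le\rho(\omega\delta)^2/(64m^{5/2})$ ensures \eqref{eq:small} and $\Delta\le\rho\norm f_{\mathcal I}$. The perturbation of $\vec b$ adds at most $2\rho\norm f_{\mathcal I}$ to the error. These bounds hold with probability at least $1-\theta$, for all $f$ simultaneously, and they require
\begin{equation}\label{eq:bits}
\log(1/\eps)=3\log(1/\rho)+O\big(\log(2mn/(\eta\theta))\big).
\end{equation}
For a normalized Gaussian starting vector, as used in sampling and trace estimation, no perturbation is needed and the factor $3$ becomes $1$.

\subsection{Lower bounds}
Consider any method that retains vectors $\vec x_1,\dots,\vec x_s$, among them $\vec b$ if it is used again, and then performs at most $d$ products with $A$ and arbitrary linear combinations. However its coefficients are determined, its output has the form
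\begin{equation}\label{eq:form}
\sum_{i=1}^sa_i(A)\vec x_i,\qquad a_i\in\Pi_d .
\end{equation}
A dimension count shows that the number of products in Theorem~\ref{thm:recovery} is optimal when the stored vectors do not depend on $f$. We write $C_j$ for the Chebyshev polynomial of degree $j$.

\begin{proposition}\label{prop:count}
Let $A\in\R^{m\times m}$ be diagonal with the zeros of $C_m$ as eigenvalues, and let all entries of $\vec b$ be $m^{-1/2}$. Suppose that each of $C_0(A)\vec b,\dots,C_{m-1}(A)\vec b$ is at distance less than $(2m)^{-1/2}$ from a vector \eqref{eq:form}, with the same $\vec x_1,\dots,\vec x_s$. Then $d\ge\lceil m/s\rceil-1$.
\end{proposition}
\begin{proof}
The vectors \eqref{eq:form} form a subspace $\mathcal V$ of dimension at most $s(d+1)$. The vectors $\vec b$ and $\sqrt2\,C_j(A)\vec b$, $1\le j<m$, are an orthonormal basis. Their squared distances from $\mathcal V$ add up to the integer $m-\dim\mathcal V$, and by hypothesis this sum is less than one.
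\end{proof}

The next result shows that the regularization cannot be omitted. A perturbation of $\vec x_i$ in \eqref{eq:form} is amplified by $\norm{a_i(A)}$ in the worst case, so a stable recovery needs these norms to be moderate.

\begin{proposition}\label{prop:impossible}
For every positive multiple $m$ of $4$ there are a real symmetric $A$ of order $m$ with $\norm A\le1$ and a unit vector $\vec b$ with $\omega\ge m^{-1/2}$, such that the standard Lanczos algorithm produces an orthonormal basis $\vec q_1,\dots,\vec q_m$ with the following property. Let $\norm{\vec x_i}\le1$, $d<m/2$ and $B\ge1$. If every $\vec q_j$ is within $1/4$ of a vector \eqref{eq:form} with $\sum_i\norm{a_i(A)}\le B$, then
\[
s\ge\frac{m}{4\big(2+\log(16B)/\log m\big)} .
\]
\end{proposition}
\begin{proof}
Let $A$ be diagonal. Half of its eigenvalues are the zeros of $C_{m/2}$, which have modulus at least $\sin(\pi/m)\ge2/m$. The others are $2l/m^3$ for $l=1,\dots,m/2$, and they lie in $(0,m^{-2}]$. Let all entries of $\vec b$ be $m^{-1/2}$. Then $\omega\ge m^{-1/2}$, and the Lanczos vectors span the whole space because the eigenvalues are distinct. Let $P$ be the orthogonal projector onto the invariant subspace of the second group.

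Let $\deg a<m/2$. By discrete orthogonality at the zeros of $C_{m/2}$, the Chebyshev coefficients of $a$ have modulus at most $2\norm{a(A)}$. The disc $|z|\le1/m$ lies in the Bernstein ellipse of parameter $e^{1/m}$, so on this disc $|C_j(z)|\le e^{1/2}<2$ for $j<m/2$. Hence $|a(z)|\le2m\norm{a(A)}$ there. By Cauchy's estimate, the Taylor polynomial of $a$ at $0$ of degree $r-1$ differs from $a$ on $[0,m^{-2}]$ by at most
\[
2m\norm{a(A)}\sum_{l\ge r}m^{-l}\le4m^{1-r}\norm{a(A)} .
\]
Take $r=1+\lceil\log(16B)/\log m\rceil$, so that $4m^{1-r}B\le1/4$. Then each $P\vec q_j$ is within $1/2$ of the subspace
\[
\mathcal V=\vspan\{A^lP\vec x_i\;:\;0\le l<r,\ 1\le i\le s\}
\]
of the range of $P$. Since the $\vec q_j$ are an orthonormal basis, the squared distances add up to $m/2-\dim\mathcal V$. Thus $m/2-sr\le m/4$, and the claim follows.
\end{proof}

If $B$ is bounded by a fixed power of $m$, a fixed fraction of the basis must therefore be stored. If instead $s$ is fixed, $B$ grows faster than exponentially in $m$. An exact run satisfies all local error bounds, so those bounds alone cannot imply an analogue of Theorem~\ref{thm:recovery} for the standard algorithm.

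\subsection{Computational discussion}
Each phase needs three work vectors in addition to the checkpoints. The method therefore uses at most $s+3$ vectors of length $n$ and $m+\lceil m/s\rceil-1$ products. Forming all the $\vec v_l$ takes at most $sD<m+s$ scaled vector additions, so for $s\le m$ the total number of vector operations is $O(m)$.

The matrices $R_j$ and $R_{j-1}$ and the saved vectors $\vec c_{j,k}$ occupy $O(m^2)$ scalars, and updating them takes $O(m^2)$ operations per step. When $m^2=O(n)$, this is equivalent to a bounded number of extra vectors and of extra vector operations per step. When $m^2$ is much larger than $sn$, it is the dominant storage cost.

The number of iterations need not be known in advance. One can keep the pairs $\vec q_k,\vec q_{k+1}$ for the multiples $k$ of a spacing $h$, starting from $h=1$, and double $h$ whenever there would be more than $s/2$ pairs. For $m\ge s$ we then have $h\le4m/s$, and \eqref{eq:near} holds with $D=h\le m$ and a suitable $k(j)$. This is all that the proof of Theorem~\ref{thm:recovery} requires. The vectors $\vec c_{j,k}$ can be regenerated by repeating the small recurrence with identical rounding.

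\subsection{Comparison with other low-memory Krylov methods}
With $k$ inner poles and a compression every $k$ steps, the method of \cite{cs} stores about $2k$ vectors and performs about $4k$ additional vector operations per step. It needs no additional products, and its small matrices do not grow. It remains the natural choice when a rational approximant of modest degree is available in advance. Our method needs no approximant, and its storage is chosen independently of $f$ and of the tolerance. With $s=50$, for instance, it uses less than $2\%$ additional products for any one function.

Compared with the two-pass method, the second phase is $s$ times shorter, and it does not have to reproduce the rounding errors of the first. The analysis consequently covers operators that are applied inexactly, such as a scaled shifted inverse, provided that the errors satisfy Assumption~\ref{ass}.

On the other hand, our bounds require more digits than the two-pass method does, as quantified in \eqref{eq:bits}. Moreover, $\delta$ exceeds the working precision, so isolated eigenvalues may delay convergence more than in a standard run at that precision. We do not claim that the two iteration counts agree on every instance.

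\section{Examples}\label{sec:examples}

We apply the bounds to the two families of functions considered in \cite{cs}. The discussion is theoretical, and we report no numerical experiments. Assumption~\ref{ass} and the notation of Corollary~\ref{cor:f} remain in force.

\subsection{Exponential function}
Let $f(x)=\cos(\tau x)$ with $\tau>0$, the real part of the propagator $e^{i\tau x}$. This function takes the values $\pm1$ alternately at $2\lfloor\tau/\pi\rfloor+1$ points of $[-1,1]$. A real rational approximant with error less than one on this interval thus has degree at least $2\lfloor\tau/\pi\rfloor$. Polynomials of degree $O(\tau+\log(1/\rho))$ already have error $\rho$, so a compression based on rational approximation saves at most a constant factor in this regime.

Our method uses $s+3$ vectors for every $\tau$. Since $\norm{e^{i\tau B}-e^{i\tau B'}}\le\tau\norm{B-B'}$ for Hermitian $B$ and $B'$, the bound \eqref{eq:adaptive} becomes
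\[
\norm{\vec y-\cos(\tau A)\vec b}\le\sqrt{m+1}\,\big(\norm{\widetilde{\vec y}-\cos(\tau\widetilde A)\widetilde{\vec b}}+\tau\eta\big)+\Delta .
\]
The same holds for the sine, and the same checkpoints serve all values of $\tau$. The term $\tau\eta$ does not limit the attainable accuracy, since it is absent from \eqref{eq:best}.

\subsection{Markov functions}
For these functions, the adaptation to the spectrum can be expressed by a min-max bound. Let $\Lambda_\eta=\Lambda(A)+[-\eta,\eta]$.

\begin{proposition}
Assume that $\lambda_{\min}>\eta$. Let $f(x)=\int_0^\infty(x+\tau)^{-1}d\mu(\tau)$ be finite for $x>0$, where $\mu$ is a positive measure. Then
\[
\norm{\vec y-f(A)\vec b}\le\frac76\,f(\lambda_{\min})\Big(\frac{\lambda_{\max}+\eta}{\lambda_{\min}-\eta}\Big)^{1/2}\min_{g\in\Pi_m,\ g(0)=1}\norm g_{\Lambda_\eta}+\Delta .
\]
\end{proposition}
\begin{proof}
The polynomial $p$ in Theorem~\ref{thm:recovery} interpolates $f$ at the zeros of $p_{m+1}$, so
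\[
f(x)-p(x)=p_{m+1}(x)\int_0^\infty\frac{d\mu(\tau)}{p_{m+1}(-\tau)(x+\tau)} .
\]
These zeros are positive by Theorem~\ref{thm:backward}, and hence $|p_{m+1}(-\tau)|\ge|p_{m+1}(0)|$. With $\norm{p_{m+1}(A)\vec b}\le7/6$, we get
\[
\norm{f(A)\vec b-p(A)\vec b}\le\frac{7f(\lambda_{\min})}{6\,|p_{m+1}(0)|}.
\]
By Theorem~\ref{thm:backward}, $1/|p_{m+1}(0)|$ is the norm of the $m$-th residual of the exact conjugate gradient method for $\widetilde A$ and $\widetilde{\vec b}$. That residual minimizes the $\widetilde A^{-1}$-norm among the vectors $g(\widetilde A)\widetilde{\vec b}$ with $g\in\Pi_m$ and $g(0)=1$. Since $\Lambda(\widetilde A)\subset\Lambda_\eta$, the bound follows.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

The orthonormal Lanczos basis cannot in general be recovered stably from few vectors with few products. A regularization that acts only through the recurrence coefficients changes this. Under Assumption~\ref{ass}, any combination of $m$ basis vectors can be rebuilt from $s$ of them with the optimal number $\lceil m/s\rceil-1$ of products and with error amplification polynomial in $m$, $1/\omega$ and $1/\delta$. The tridiagonal matrix remains an exact Lanczos matrix for a slightly widened spectrum.

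We do not know whether the factor $(\omega\delta)^{-2}$ in \eqref{eq:intro} is sharp, or whether $O(m)$ auxiliary scalars suffice. The practical choice of $\delta$ calls for a numerical study. Our proofs rely on the Hermitian structure and do not address the non-Hermitian problem raised in \cite{cs}.

\end{document}
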